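# Polynomial-Time List Reconstruction of Integer Vectors up to Capacity Based on the MD-CRT with Random Moduli of Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract—**The multidimensional Chinese remainder theorem (MD-CRT) reconstructs an integer vector from its remainders modulo integer matrices. Its robust versions require every remainder to be nearly correct. In this paper, most of the remainders may be arbitrary. We consider $L$ moduli of size $D\times D$ with Smith normal forms $\mathrm{diag}(1,\dots,1,p_i,\dots,p_i)$, where $p_i$ occurs $s$ times and the $p_i$ are any distinct primes of size polynomial in $L$. Remainders are weighted by $\log p_i$, and $\rho$ is the rate of the box containing the unknown vector. We prove that, if the constants $s$ and $D/s$ are large enough in terms of $\varepsilon$, then for all but an exponentially small fraction of the moduli, a polynomial-time algorithm lists all vectors that agree with a fraction $\rho+\varepsilon$ of any given remainders. One may take $D=O(\varepsilon^{-7})$. The threshold $\rho$ is optimal, whereas the classical algorithms for integer moduli need $\sqrt\rho$. No commutativity is assumed, and suitable moduli can be constructed deterministically. If the moduli are multiplied by a common left divisor, the agreeing remainders may also have errors below a quarter of its minimum distance. A weaker threshold is proved for every $D\ge2$.

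## I. Introduction

The Chinese remainder theorem (CRT) represents a large integer by several small remainders. Two kinds of remainder errors have been studied. In the robust CRT [1], all the remainders have small errors, and a common factor of the moduli absorbs them. In CRT codes [2], some remainders have unrestricted errors, and a reduced range supplies the redundancy. Let the rate $\rho$ be the logarithm of the size of the range divided by the logarithm of the product of the moduli. The algorithms of Boneh [3] and of Guruswami, Sahai and Sudan [4] list all integers that agree with a fraction $\sqrt\rho+\varepsilon$ of the remainders. This is the Johnson threshold, and it has been extended to ideals in number fields [5], [6]. The information-theoretic limit, called capacity, is $\rho$. We know of no published polynomial-time algorithm that reaches it in these settings.

Xiao, Xia and Wang [7] developed the multidimensional CRT (MD-CRT), in which the moduli are integer matrices. They proved a robust version for moduli $\mathbf M\mathbf\Gamma_i$ with pairwise commutative and coprime $\mathbf\Gamma_i$, and asked about general moduli. The commutativity assumption was removed in [8]. Guo and Xia [9] asked what non-diagonal moduli can do that diagonal ones cannot, and found gains in conditioning and in the error bound. These results assume that every remainder error is small. In the motivating application, however, a remainder is the position of a peak in a discrete Fourier transform (DFT), and a peak caused by noise can be anywhere.

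Unrestricted errors raise a difficulty that is absent in one dimension. Decoding amounts to solving linear congruences in several variables modulo an unknown divisor. Coppersmith's method [10] yields polynomials that vanish at the solutions, but they may have infinitely many common zeros. The multivariate algorithms of Herrmann and May [11] and of Cohn and Heninger [12] therefore rest on an algebraic independence heuristic. For approximate common divisors, Baird, Kerr and Shparlinski [13] justified the method for most inputs. A decoder for adversarial errors must work for all inputs.

In this paper, we show that most matrix moduli of a suitable type can be decoded up to capacity. The moduli have Smith normal forms $\mathrm{diag}(1,\dots,1,p_i,\dots,p_i)$, with $s$ copies of $p_i$, for distinct primes of polynomial size. The numbers $s$ and $D$ are fixed, and the number $L$ of moduli grows. Only the moduli are random. The errors may be chosen with full knowledge of them.

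1. If $s$ and $D/s$ are large enough in terms of $\varepsilon$, agreement $\rho+\varepsilon$ suffices for polynomial-time list reconstruction (Theorem 2). This is optimal, and it is impossible for diagonal moduli with the same Smith normal forms. With larger constants, each modulus may supply several candidate remainders.
2. For all $1\le s<D$, a single interpolation leaves finitely many common zeros above an explicit, weaker threshold (Theorem 3). For $s=1$, which is the problem of [11], any fixed agreement above $(2\rho)^{1/4}$ suffices in every dimension.
3. For moduli $\mathbf M\mathbf\Gamma_i$, the first result tolerates additional errors in all the agreeing remainders, up to the bound of [7] (Theorem 4).

The main idea is to obtain the required independence from a certificate that depends only on the moduli. The certificate is a family of small polynomials in the differences of several points. It lies in a tensor power of the interpolation lattice for every choice of remainders, and this confines the common zeros to a subspace of low dimension.

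Several ingredients have earlier sources. The interpolation lattice is that of [10]–[12]. Multivariate interpolation passes the Johnson threshold for the polynomial codes of [14], [15], where algebraic relations built into the code provide the missing equations. The recent decoders for Reed–Solomon codes [16], [17] use derivatives of the message, which integers do not have. Our certificates imply an arithmetic form of the subspace design property [18], [19]. Their existence is proved by combining a semistability argument in the style of [20] with a potential function in the style of [21].

Section II gives the background, and Section III constructs the certificates. Section IV presents the algorithms and their analysis. Section V adds bounded errors, and Section VI concludes. The lemmas are proved in the Appendix.

*Notations:* Vectors and matrices are in boldface. We write $x^+=\max(x,0)$. Norms are Euclidean unless indicated. A polynomial is divisible by an integer if all its coefficients are. Implied constants may depend on the fixed parameters, but not on $L$, the primes, the moduli, the range or the remainders. Throughout, $L$ is sufficiently large.

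## II. Preliminaries

i) *Lattices.* For a nonsingular integer matrix $\mathbf M$, let $\mathrm{LAT}(\mathbf M)=\mathbf M\mathbb Z^D$, and let $\lambda_{\mathrm{LAT}(\mathbf M)}$ be its minimum distance. The remainder of $\mathbf m$ is $\langle\mathbf m\rangle_{\mathbf M}=\mathbf m-\mathbf M\lfloor\mathbf M^{-1}\mathbf m\rfloor$. The covolume of a lattice in its span is denoted by $\mathrm{vol}$, with $\mathrm{vol}\{\mathbf 0\}=1$.

ii) *Primes and weights.* Fix $c>1$. Let $p_1,\dots,p_L\le L^c$ be distinct primes, and let $N=p_1\cdots p_L$. Then $\log N=\Theta(L\log L)$. The weight of $A\subseteq\{1,\dots,L\}$ is $\sum_{i\in A}\log p_i/\log N$.

iii) *Moduli.* Fix $1\le s<D$. The modulus $\mathbf\Gamma_i$ has $s$ invariant factors equal to $p_i$, and the others equal to $1$. Equivalently, $\mathrm{LAT}(\mathbf\Gamma_i)$ is the preimage in $\mathbb Z^D$ of a subspace of $\mathbb F_{p_i}^D$ of dimension $D-s$. The moduli are *random* if these subspaces are independent and uniform. Any generating matrices may be used. A least common right multiple of the moduli has absolute determinant $N^s$.

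iv) *Range and rate.* The range is the box $\|\mathbf m\|_\infty\le X$, for an integer $X\ge1$. The rate $\rho$ is defined by
$$X^D=N^{s\rho}.\tag{1}$$

v) *Agreement.* We are given sets $\mathcal R_i$ of at most $\ell$ integer vectors each, where $\ell$ is fixed. The agreement of $\mathbf m$ is the weight of the set of $i$ for which $\mathbf m$ is congruent modulo $\mathbf\Gamma_i$ to an element of $\mathcal R_i$. A *solution* is an integer vector in the range with agreement at least $\beta$. We may assume that $Y=N^\beta$ is an integer, since rounding it up does not change the solutions.

**Proposition 1 (Lattice reduction [22], [23]).** *A reduced basis $\mathbf b_1,\dots,\mathbf b_n$ of an integer lattice can be computed in polynomial time. Its Gram–Schmidt vectors satisfy $\|\mathbf b_j\|\le2^{(n-1)/2}\|\mathbf b_{j'}^*\|$ for $j\le j'$. For fixed $n$, the length $\|\mathbf b_j\|$ is within a constant factor of the $j$-th successive minimum, and $|z_j|\,\|\mathbf b_j\|=O(\|\sum_tz_t\mathbf b_t\|)$ for all real $z_t$. Moreover, a point of a given coset whose length is within a constant factor of the minimum can be found in polynomial time.*

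Let $\mathbf V=(\mathbf v_1,\dots,\mathbf v_w)$ be a $D\times w$ matrix of indeterminates. Let $\mathcal P_{w,k}$ be the $\mathbb Z$-span of the products of $k$ minors of $\mathbf V$ of size $w$. Every $F\in\mathcal P_{w,k}$ satisfies
$$F(\mathbf V\mathbf U)=\pm F(\mathbf V)\quad\text{for unimodular }\mathbf U.\tag{2}$$

A *tableau* $\alpha$ is a $w\times k$ array with entries in $\{1,\dots,D\}$, weakly increasing along rows and strictly increasing down columns. Each column selects the rows of a minor. Let $e_\alpha$ be the product of these $k$ minors.

**Proposition 2 (Schur modules [24, Ch. 8], [25]).**

1. *The $e_\alpha$ form a $\mathbb Z$-basis of $\mathcal P_{w,k}$.*
2. *The map $F(\mathbf V)\mapsto F(\mathbf G\mathbf V)$ has a matrix $\pi(\mathbf G)$ whose entries are integer polynomials of degree at most $wk$ in $\mathbf G$. The representation $\mathbf G\mapsto\pi(\mathbf G^T)$ of $GL_D(\mathbb C)$ is irreducible.*
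3. *Let $E_{ab}$ be the induced action of the matrix units of $\mathfrak{gl}_D$. Then $E_{aa}$ multiplies $e_\alpha$ by the number of entries $a$ in $\alpha$. For $w\le s\le D$, let $\lambda_j(\alpha)$ count the entries at most $s$ in row $j$. The eigenvalues of $\sum_{a,b\le s}E_{ab}E_{ba}$, one for each $\alpha$, are $\sum_j\lambda_j(\alpha)(\lambda_j(\alpha)+s+1-2j)$.*

The last statement is the branching rule combined with the formula for the Casimir eigenvalue.

## III. Certificates for Matrix Moduli

For integer moduli, a difference that vanishes modulo many $p_i$ is a multiple of their product, so it is either zero or large. The following definition provides a substitute for this fact.

**Definition 1.** Let $1\le w\le s$ and $1\le\nu\le k$. A *$(w,k,\nu)$-certificate of height $H$* is a subset of $\mathcal P_{w,k}$ that spans it over $\mathbb Q$, and whose members $F$ have coefficients at most $H$ in absolute value and satisfy
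$$p_i^{\nu d}\ \big|\ F(\mathbf\Gamma_i\mathbf y_1,\dots,\mathbf\Gamma_i\mathbf y_d,\mathbf y_{d+1},\dots,\mathbf y_w)\tag{3}$$
for all $i$ and all $0\le d\le w$. Here the $\mathbf y_j$ are vectors of indeterminates.

The span of a certificate contains the $k$-th power of every minor. Hence, at any $w$ linearly independent complex vectors, some member of the certificate is nonzero.

Let $n$ be the number of tableaux, and define
$$a_\alpha=\sum_{j=1}^w(\nu-\lambda_j(\alpha))^+,\qquad \bar a=\frac1n\sum_\alpha a_\alpha .\tag{4}$$

**Lemma 1.** *Let $p$ be a sufficiently large prime, and let $W\subseteq\mathbb F_p^n$ be a subspace of dimension $d$. There is a set $S$ of $d$ tableaux with $\sum_{\alpha\in S}a_\alpha\ge\bar ad$ such that, for uniform $\mathbf G\in GL_D(\mathbb F_p)$, the projection of $\pi(\mathbf G)W$ onto the coordinates in $S$ is bijective with probability $1-O(1/p)$.*

*Proof:* See Appendix A. ∎

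**Theorem 1 (Existence of certificates).** *Fix $\delta>0$ and finitely many triples $(w,k,\nu)$ as in Definition 1. With probability $1-e^{-\Omega(L)}$, random moduli have a certificate of height $N^{\bar a+\delta}$ for each triple. Moduli with this property can also be constructed deterministically in time polynomial in $L$.*

*Proof:* For the first statement, it suffices to treat one triple. Choose an integer matrix $\mathbf G_i$ whose reduction is uniform in $GL_D(\mathbb F_{p_i})$, and let its last $D-s$ columns span the subspace that defines $\mathbf\Gamma_i$. Identify $\mathcal P_{w,k}$ with $\mathbb Z^n$ through the basis $e_\alpha$. Let $\mathcal G_j$ be the lattice of all $F$ such that coordinate $\alpha$ of $\pi(\mathbf G_i)F$ is divisible by $p_i^{a_\alpha}$, for all $\alpha$ and all $i\le j$. Then $\mathrm{vol}\,\mathcal G_L=N^{\bar an}$.

We first check that every $F\in\mathcal G_L$ satisfies (3). Suppose that the first $s$ entries of $\mathbf v_1,\dots,\mathbf v_d$ are divisible by $p_i$. If column $t$ of $\alpha$ has $o_t$ entries greater than $s$, then each term of the corresponding minor has at least $d-o_t$ factors divisible by $p_i$. Since $o_1+\dots+o_\nu=a_\alpha$, the product $p_i^{a_\alpha}e_\alpha(\mathbf V)$ is divisible by $p_i^{\nu d}$. Now $F(\mathbf V)=(\pi(\mathbf G_i)F)(\mathbf G_i^{-1}\mathbf V)$. The denominators in $\mathbf G_i^{-1}$ are prime to $p_i$, and the first $s$ rows of $\mathbf G_i^{-1}\mathbf\Gamma_i$ vanish modulo $p_i$. This gives (3).

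It remains to find $n$ short independent vectors in $\mathcal G_L$. Put $\omega=w\nu nc\log L$, so that $\omega\ge\bar an\log p_j$ for all $j$. For a subspace $W\subseteq\mathbb Q^n$ of dimension $d$, define
$$\phi_j(W)=\bar ad\log(p_1\cdots p_j)-\log\mathrm{vol}(W\cap\mathcal G_j)-\omega d(n-d).$$
Let $\Phi_j=\max_W\phi_j(W)$. The maximum exists because a lattice has finitely many sublattices of bounded covolume. We have $\Phi_0=0$ and $\Phi_j\ge0$. Also,
$$\phi_j(W)-\phi_{j-1}(W)=\bar ad\log p_j-\log[W\cap\mathcal G_{j-1}:W\cap\mathcal G_j]\le\omega.\tag{5}$$

The function $W\mapsto\log\mathrm{vol}(W\cap\mathcal G_j)$ is submodular [26]. If neither of $W,W'$ contains the other, the term $d(n-d)$ therefore gives
$$\phi_j(W+W')+\phi_j(W\cap W')\ge\phi_j(W)+\phi_j(W')+2\omega.\tag{6}$$
Call $W$ *critical* at step $j$ if $\phi_{j-1}(W)>\Phi_{j-1}-\omega$. By (6), the critical subspaces form a chain. So there are at most $n+1$ of them, and they depend only on $\mathbf G_1,\dots,\mathbf G_{j-1}$.

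For a critical $W$, the lattice $W\cap\mathcal G_{j-1}$ has index prime to $p_j$ in $W\cap\mathbb Z^n$. Its reduction modulo $p_j$ thus has dimension $d$, and we apply Lemma 1 to that reduction. When the projection in the lemma is bijective, $W\cap\mathcal G_{j-1}$ maps onto $\bigoplus_{\alpha\in S}\mathbb Z/p_j^{a_\alpha}$, with $W\cap\mathcal G_j$ in the kernel. The difference in (5) is then at most zero.

Call step $j$ *good* if $\phi_j(W)\le\phi_{j-1}(W)$ for all critical $W$. By (5), a good step does not increase $\Phi$, and any other step increases it by at most $\omega$. Given the earlier steps, step $j$ fails to be good with probability $O(1/p_j)$. This bound also holds trivially for the primes excluded by Lemma 1.

Let $B$ count the steps that are not good. Since $\sum_j1/p_j\le1+\log L$, we have $\mathbb Ee^B\le L^{O(1)}$. For any fixed $\delta'>0$, it follows that $B\le\delta'L$ with probability $1-e^{-\Omega(L)}$. In that event, $\Phi_L=O(\delta'\log N)$.

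Taking $d=1$ shows that every nonzero vector of $\mathcal G_L$ has length at least $N^{\bar a}e^{-\Phi_L-\omega n}$. By Minkowski's second theorem, the last successive minimum is
$$O\big(N^{\bar a}e^{n(\Phi_L+\omega n)}\big).$$
For small $\delta'$, this is at most $N^{\bar a+\delta/2}$. Passing to the monomial basis costs a constant factor, and the first statement follows.

For the deterministic construction, use the sum of the potentials of all the triples. By Proposition 1 and Minkowski's second theorem, a reduced basis determines the least covolume in each rank up to a constant factor. It therefore determines the potential up to an additive constant. At step $j$, try all of the at most $L^{cD^2}$ matrices and take one with the smallest estimate. Except for boundedly many small primes, some choice is good for all the triples, so the sum increases by $O(1)$. Its final value is $O(L)=o(\log N)$, and the same conclusion follows. ∎

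The next lemma shows that the certificates are very small when $s$ is large.

**Lemma 2.** *If $k=Ds$ and $\nu=s^2$, then $\bar a\le w\nu\sqrt{(w+1)/s}$.*

*Proof:* See Appendix B. ∎

## IV. Error-Correcting MD-CRT for Integer Vectors

We first recall the result for integers.

**Proposition 3 (Error-correcting CRT for integers [3], [4]).** *For the moduli $p_1,\dots,p_L$ and any fixed $\varepsilon>0$, all integers $0\le m<N^\rho$ that have agreement at least $\sqrt\rho+\varepsilon$ with given remainders can be found in polynomial time.*

Our algorithm restricts the problem to affine subspaces, so we describe its basic step more generally. An *instance in dimension $u$* consists of matrices $\mathbf\Gamma_i\in\mathbb Z^{u\times u}$ with $p_i\mathbb Z^u\subseteq\mathrm{LAT}(\mathbf\Gamma_i)$, sets $\mathcal R_i\subset\mathbb Z^u$, and integers $X$ and $Y$. Solutions are defined as before.

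Given constants $g$ and $\mu$, let $\mathcal J$ be the lattice of integer polynomials $Q(\mathbf z)$ in $u$ variables, of degree at most $g$, such that
$$p_i^\mu\mid Q(\mathbf b+\mathbf\Gamma_i\mathbf y)\quad\text{for all }i\text{ and all }\mathbf b\in\mathcal R_i.\tag{7}$$
In this section, $n=\binom{u+g}{u}$ denotes its rank. Let $\|Q\|_X$ be the length of the coefficient vector of $Q(X\mathbf z)$. We use the same notation for polynomials in several vectors.

---

**Algorithm 1** (parameters $g$, $\mu$ and $u'<u$)

1. Compute $\mathcal J$ from the linear congruences (7), and find a basis $Q_1,\dots,Q_n$ reduced for $\|\cdot\|_X$.
2. Keep the $Q_j$ with $\sqrt n\,\|Q_j\|_X<Y^\mu$. Let $Z\subseteq\mathbb C^u$ be their common zero set.
3. Cover $Z\cap\mathbb Q^u$ by rational affine subspaces of dimension at most $u'$, using Lemma 3.

---

Every solution lies in $Z$. Indeed, the value of a kept polynomial at a solution has absolute value less than $Y^\mu$, and by (7) it is divisible by an integer that is at least $Y^\mu$.

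**Lemma 3.** *Suppose that $Z$ lies in a finite union of complex affine subspaces of dimension at most $u'$. Then Step 3 can be carried out in polynomial time, with $O(1)$ subspaces.*

*Proof:* See Appendix C. ∎

The following lemma replaces the algebraic independence heuristic. Call an integer polynomial $F(\mathbf z_1,\dots,\mathbf z_T)$ *admissible* if it satisfies two conditions:

- It has degree at most $g$ in each $\mathbf z_t$.
- For every $i$, every $S\subseteq\{1,\dots,T\}$ and all $\mathbf b_t\in\mathcal R_i$, substituting $\mathbf z_t=\mathbf b_t+\mathbf\Gamma_i\mathbf y_t$ for $t\in S$ makes it divisible by $p_i^{\mu|S|}$.

In such a substitution, the values $\mathbf b_t$ divide $S$ into at most $\ell$ *classes*. The difference of two points in one class is $\mathbf\Gamma_i(\mathbf y_t-\mathbf y_{t'})$, whatever the remainders are.

**Lemma 4.** *If $F$ is admissible and $\|F\|_X<(4^{-n}Y^\mu)^T$, then $F$ vanishes on the Cartesian power $Z^T$.*

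*Proof:* See Appendix D. ∎

We now fix $0<\varepsilon<1$ and set
$$\eta=\frac1{\lceil4/\varepsilon\rceil},\qquad w=\frac\ell\eta,\qquad \gamma=\begin{cases}\eta^2,&\ell=1,\\ w^{-w},&\ell>1,\end{cases}\qquad T=\frac{w^2}\gamma .\tag{8}$$
We take $k=Ds$ and $\nu=s^2$, and assume
$$s\ge\frac{4(w+1)}{\eta^2},\qquad D\ge\frac{2ws}{\gamma\eta}.\tag{9}$$
For $\ell=1$, this allows $s=O(\varepsilon^{-3})$ and $D=O(\varepsilon^{-7})$.

Let $\mathcal A$ be a rational affine subspace of dimension $u\ge1$ that contains an integer point. Write $\mathcal A\cap\mathbb Z^D=\mathbf m_0+\mathbf B\mathbb Z^u$, where $\mathbf B$ is reduced and $\mathbf m_0$ is nearly shortest. By Proposition 1, there is an integer constant $C$ such that every point $\mathbf m_0+\mathbf B\mathbf z$ in the range satisfies
$$|z(j)|\,\|\mathbf B_j\|\le CX\quad\text{for every column }\mathbf B_j.\tag{10}$$

The *restricted instance* on $\mathcal A$ has range bound $CX$ and the same $Y$. Its modulus $\mathbf\Gamma_i'$ generates $\{\mathbf z\in\mathbb Z^u:\mathbf B\mathbf z\in\mathrm{LAT}(\mathbf\Gamma_i)\}$. For each $\mathbf b\in\mathcal R_i$, its $i$-th remainder set contains one $\mathbf z$ with $\mathbf m_0+\mathbf B\mathbf z\equiv\mathbf b\bmod\mathbf\Gamma_i$, if there is one. This restriction preserves agreement.

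---

**Algorithm 2**

1. Run Algorithm 1 on the given instance with $(g,\mu,u')=(k,\nu,w-1)$.
2. While the list contains a subspace $\mathcal A$ of dimension $u\ge1$, do the following.
   - If $\mathcal A$ has no integer point, discard it.
   - Otherwise, if $\|\mathbf B_j\|>CX$ for some $j$, replace $\mathcal A$ by its hyperplane $z(j)=0$.
   - Otherwise, run Algorithm 1 on the restricted instance with $(g,\mu,u')=(2T^{u+1},\gamma T^u,u-1)$. Replace $\mathcal A$ by the images of the returned subspaces.
3. Output those remaining points that are solutions.

---

**Theorem 2 (Error-correcting MD-CRT for integer vectors–I).** *Fix $\varepsilon$, $\ell$, and $s,D$ satisfying (9). With probability $1-e^{-\Omega(L)}$, random moduli have the following properties for every range.*

1. *For every $\beta$ with $\rho+\varepsilon\le\beta\le1$ and all remainder sets of size at most $\ell$, there are $O(1)$ solutions. Algorithm 2 finds all of them in polynomial time.*
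2. *If one remainder is given per modulus and the wrong ones have weight at most $(1-\rho-\varepsilon)/2$, the vector is uniquely reconstructed in polynomial time.*

*Such moduli can also be constructed deterministically in polynomial time.*

*Proof:* By Theorem 1, Lemma 2 and (9), we may assume that there is a $(u,k,\nu)$-certificate of height $N^{\eta u\nu}$ for each $1\le u\le w$. No other property of the moduli is used. Note that $X^k=N^{\rho\nu}$ by (1), and that $\beta\ge\rho+4\eta$. We verify the hypothesis of Lemma 3 in each call to Algorithm 1.

*The first call.* Suppose that $Z$ contains affinely independent points $\boldsymbol\zeta_0,\dots,\boldsymbol\zeta_w$. Choose $F_0$ in the $(w,k,\nu)$-certificate that is nonzero at their differences, and put
$$F(\mathbf z_0,\dots,\mathbf z_w)=N^{\nu\ell}F_0(\mathbf z_1-\mathbf z_0,\dots,\mathbf z_w-\mathbf z_0).$$
Each minor of the differences is affine in each point, so $F$ has degree at most $k$ in each $\mathbf z_t$.

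Consider a substitution on a set $S$. Choose a spanning tree of $\{0,\dots,w\}$ that contains a spanning tree of each class. The differences along its edges are a unimodular transform of the vectors $\mathbf z_t-\mathbf z_0$. At least $|S|-\ell$ of the edges lie within classes. By (2) and (3), the factor $F_0$ becomes divisible by $p_i^{\nu(|S|-\ell)^+}$. Hence $F$ is admissible. Since $\ell=\eta w$,
$$\|F\|_X=O\big(N^{\nu\ell+\eta w\nu}X^{wk}\big)=O\big(N^{\nu w(\rho+2\eta)}\big)=o\big(Y^{\nu(w+1)}\big).$$
Lemma 4, applied to $w+1$ points, contradicts the choice of $F_0$. So $Z$ lies in an affine subspace of dimension at most $w-1$.

*The restricted moduli.* In a later call, we have $1\le u<w$ and $\|\mathbf B_j\|\le CX$ for all $j$. Let $d_i$ be the rank of $\mathbf\Gamma_i'$ modulo $p_i$, and let $\theta_i=d_i/u$.

Choose $F_0$ in the $(u,k,\nu)$-certificate with $F_0(\mathbf B)\ne0$. The Smith normal form of $\mathbf\Gamma_i'$ gives a unimodular $\mathbf U$ such that the first $d_i$ columns of $\mathbf B\mathbf U$ lie in $\mathrm{LAT}(\mathbf\Gamma_i)$. By (2) and (3), $p_i^{\nu d_i}$ divides $F_0(\mathbf B)$. On the other hand, $|F_0(\mathbf B)|=O(N^{u\nu(\rho+\eta)})$. Therefore
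$$\prod_ip_i^{\theta_i}=O(N^{\rho+\eta}).\tag{11}$$

*The later calls.* Now $\mu=\gamma T^u$, which is an integer. Define
$$F(\mathbf z_1,\dots,\mathbf z_T)=\prod_ip_i^{\lfloor\mu T(\theta_i+\eta)\rfloor}\prod_{(t_0,\dots,t_u)}\det(\mathbf z_{t_1}-\mathbf z_{t_0},\dots,\mathbf z_{t_u}-\mathbf z_{t_0})^2,$$
where the second product runs over the ordered tuples of distinct indices. Its degree in each point is at most $2T^{u+1}$. We claim that $F$ is admissible.

If $|S|<(\theta_i+\eta)T$, the first product supplies the required divisibility. Otherwise, let $\sigma=|S|/T\ge\theta_i+\eta$. This forces $d_i\le u-1$. If $d_i+2$ points of a tuple lie in one class, its determinant is divisible by $p_i$, because $d_i+1$ of the differences then lie in the column space of $\mathbf\Gamma_i'$ modulo $p_i$.

We show that a tuple of $u+1$ independent uniform indices has $d_i+2$ entries in one class with probability at least $\gamma$.

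- If $\ell>1$, the largest class has at least $T/w$ elements. All the entries lie in it with probability at least $w^{-w}$.
- If $\ell=1$ and $d_i=0$, the probability is at least $\sigma^2\ge\eta^2$.
- If $\ell=1$ and $d_i\ge1$, then $\sigma>1/u$. A binomial variable with parameters $u$ and $\sigma>1/u$ is at least its mean with probability greater than $1/4$ [27]. Since $u\sigma>d_i$, the first $u$ entries include $d_i+1$ members of $S$ with at least this probability. Including the last entry gives $\sigma/4\ge\eta^2$.

A repeated index has probability at most $w^2/(2T)=\gamma/2$. Thus at least $\gamma T^{u+1}/2$ of the determinants are divisible by $p_i$. Their squares supply $p_i^{\mu T}$, and the claim follows.

The total degree of $F$ is at most $2uT^{u+1}=2u\mu T/\gamma$, and $X\le N^{s/D}$. By (9) and (11),
$$\|F\|_{CX}=O\big(N^{\mu T(\rho+2\eta+2ws/(\gamma D))}\big)=O\big(N^{\mu T(\rho+3\eta)}\big)=o\big(Y^{\mu T}\big).$$
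By Lemma 4, $Z$ does not contain $T$ points of which every $u+1$ are affinely independent. Hence $Z$ lies in finitely many hyperplanes. Otherwise such points could be chosen successively, each outside the affine hulls of all sets of at most $u$ earlier points.

*Completion.* Lemma 3 applies in every call, and by (10) no solution is lost. The recursion has depth at most $w$ and bounded branching. This proves the first property.

For the second, let $\mathbf v\ne\mathbf 0$ be the difference of two vectors in the range. Evaluate at $\mathbf v$ a member of the $(1,k,\nu)$-certificate that is nonzero there. As in (11), the indices with $\mathbf v\in\mathrm{LAT}(\mathbf\Gamma_i)$ have weight at most $\rho+\eta+o(1)<\rho+\varepsilon$. Two solutions for $\beta=(1+\rho+\varepsilon)/2$ would share their remainders on a set of weight at least $\rho+\varepsilon$. So the true vector is the only solution for this $\beta$. ∎

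**Remark 1 (Optimality).** Let $0\le\beta\le\rho-\varepsilon$ and $\rho\le1$, and take any moduli of the stated type. A minimal set $A$ of weight at least $\beta$ satisfies $\prod_{i\in A}p_i\le N^\beta L^c$. The range has more than $N^{s\rho}$ points, so at least $N^{s\varepsilon}L^{-cs}=e^{\Omega(L\log L)}$ of them share their remainders on $A$. They cannot be listed in polynomial time. The same count gives two vectors that agree on weight $\rho-o(1)$, so the unique reconstruction radius $(1-\rho)/2$ is also optimal.

**Remark 2 (Diagonal moduli).** Suppose that the moduli are diagonal and have the same Smith normal forms. By averaging, some coordinate is reduced modulo $p_i$ only on a set of weight at most $s/D$. All $2X+1$ points of the range on that coordinate axis have agreement at least $1-s/D$ with the zero remainders. At any fixed positive rate, errors of weight $s/D$ thus leave exponentially many candidates. Scalar matrix moduli avoid this defect, but decoding them contains the one-dimensional problem of Proposition 3.

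The method also applies without (9). Let $\xi$ have the beta distribution with parameters $s$ and $D-s$, and define
$$\kappa(\rho)=\inf_{0<x\le1}\frac{s\rho/D+\mathbb E(x-\xi)^+}{x}.\tag{12}$$

**Theorem 3 (Error-correcting MD-CRT for integer vectors–II).** *Fix $1\le s<D$, $\ell$, and $\rho_0,\beta_0\in(0,1]$ with $\beta_0^2>\ell\kappa(\rho_0)$. There are constants $g,\mu$ such that random moduli have the following property with probability $1-e^{-\Omega(L)}$. For all $\rho\le\rho_0$, all $\beta_0\le\beta\le1$ and all remainder sets of size at most $\ell$, the set $Z$ in Algorithm 1 has $O(1)$ points. In particular, all solutions can be found in polynomial time.*

*Proof:* We choose $k$, $\nu$ and $T$ afresh. For $w=1$, the tableaux are the monomials of degree $k$, and $\lambda_1(\alpha)/k$ converges in distribution to $\xi$ as $k\to\infty$. So we can fix $\nu\le k$ and $\delta>0$ with
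$$\kappa'=\frac{ks\rho_0/D+\bar a+\delta}{\nu}<\frac{\beta_0^2}\ell .$$
Take the $(1,k,\nu)$-certificate from Theorem 1. For a large constant $T$, put $h=\lceil\beta_0T/\ell\rceil$, $\mu=\nu h$ and $g=kT$.

Suppose that $Z$ contains $T$ distinct points. For each pair of them, choose a member $F_{tt'}$ of the certificate that is nonzero at their difference. Put
$$F=N^{\nu\ell h(h+1)/2}\prod_{t<t'}F_{tt'}(\mathbf z_t-\mathbf z_{t'}).$$
A class of size $q$ contributes $\nu\binom q2$ factors $p_i$. Since $(q-h)(q-h-1)\ge0$, we have $\binom q2\ge hq-h(h+1)/2$. Summing over the classes shows that $F$ is admissible. Moreover,
$$\log_N\|F\|_X\le\frac{\nu T^2}2\Big(\frac{\beta_0^2}\ell+\kappa'+O(1/T)\Big)+o(1),$$
while $\beta\mu T\ge\nu T^2\beta_0^2/\ell$. For large $T$, Lemma 4 gives a contradiction. Hence $|Z|<T$, and Lemma 3 applies with $u'=0$. ∎

**Remark 3.** For $s=1$, the bound $\mathbb E(x-\xi)^+\le(D-1)x^2/2$ gives $\kappa(\rho)\le\sqrt{2\rho(1-1/D)}$. With $\ell=1$, any fixed agreement above $(2\rho)^{1/4}$ therefore suffices for every $D$, and above $\rho^{1/4}$ for $D=2$. This is weaker than Proposition 3 and than the heuristic bound of [11], but it is proved for all remainders. For general $s$, taking $x=s/D$ and using $\mathrm{Var}\,\xi\le s/D^2$ gives $\kappa(\rho)\le\rho+1/(2\sqrt s)$. So the Johnson threshold is approached as $s$ grows, for any $D>s$.

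## V. Robust MD-CRT with Unrestricted Errors

We now allow both kinds of errors. As in [7], let $\mathbf M_i=\mathbf M\mathbf\Gamma_i$, where $\mathbf M$ is any nonsingular integer matrix. In this section, $\|\cdot\|$ and $\lambda_{\mathrm{LAT}(\mathbf M)}$ refer to the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. Errors are measured modulo $\mathbf M_i$, so a remainder may wrap around its fundamental parallelepiped.

**Theorem 4 (Robust MD-CRT with unrestricted errors).** *Let the $\mathbf\Gamma_i$ have the properties in Theorem 2, and let $\tau<\lambda_{\mathrm{LAT}(\mathbf M)}/4$. From sets $\mathcal R_i$ of size at most $\ell$, one can compute in polynomial time a list of $O(L)$ vectors. This list contains a vector within distance $\tau$ of every integer vector $\mathbf m$ that satisfies the following conditions.*

1. *$\|\mathbf M^{-1}(\mathbf m+\mathbf e)\|_\infty\le X$ whenever $\|\mathbf e\|\le\tau$.*
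2. *For all $i$ in a set $A$ of weight at least $\rho+\varepsilon$, some $\widetilde{\mathbf r}_i\in\mathcal R_i$ satisfies $\widetilde{\mathbf r}_i\equiv\mathbf m+\triangle\mathbf r_i\bmod\mathbf M_i$ with $\|\triangle\mathbf r_i\|\le\tau$.*

*Proof:* We apply the closest vector step of [7] with every possible reference. For each $j$ and each $\widetilde{\mathbf r}\in\mathcal R_j$, let $\mathbf c=\langle\widetilde{\mathbf r}\rangle_{\mathbf M}$. Replace every $\mathbf b$ in every $\mathcal R_i$ by $\mathbf M^{-1}(\widetilde{\mathbf r}+\mathbf v-\mathbf c)$, where $\mathbf v$ is a closest point of $\mathrm{LAT}(\mathbf M)$ to $\mathbf b-\widetilde{\mathbf r}$. This takes polynomial time because $D$ is fixed. Run Algorithm 2 on the new sets with $\beta=\rho+\varepsilon$, and output $\mathbf M\mathbf x+\mathbf c$ for each solution $\mathbf x$.

Consider the run with $j\in A$ and $\widetilde{\mathbf r}=\widetilde{\mathbf r}_j$. Put $\mathbf m'=\mathbf m+\triangle\mathbf r_j$. Then $\mathbf m'=\mathbf M\mathbf x+\mathbf c$, where $\mathbf x=\lfloor\mathbf M^{-1}\mathbf m'\rfloor$ satisfies $\|\mathbf x\|_\infty\le X$.

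For $i\in A$, the vector $\widetilde{\mathbf r}_i-\widetilde{\mathbf r}_j$ differs from a point of $\mathrm{LAT}(\mathbf M)$ by $\triangle\mathbf r_i-\triangle\mathbf r_j$. This difference has length less than $\lambda_{\mathrm{LAT}(\mathbf M)}/2$, so that lattice point is $\mathbf v$. Consequently,
$$\widetilde{\mathbf r}+\mathbf v=\widetilde{\mathbf r}_i-\triangle\mathbf r_i+\triangle\mathbf r_j\equiv\mathbf m'\mod\mathbf M_i .$$
The new $i$-th set therefore contains a vector congruent to $\mathbf x$ modulo $\mathbf\Gamma_i$. By Theorem 2, the output includes $\mathbf m'$, and $\|\mathbf m'-\mathbf m\|\le\tau$. ∎

In the frequency estimation model of [7], sampling a sinusoid of integer frequency $\mathbf f$ with the matrix $\mathbf M_i^{-T}$ gives a DFT peak at $\langle\mathbf f\rangle_{\mathbf M_i}$. Let each sampler report its $\ell$ largest peaks. For the moduli of Theorem 4, the output contains an estimate within $\tau$ of every frequency in the range that is reported within $\tau$ by samplers of total weight $\rho+\varepsilon$. The algorithm does not need to know which samplers failed, or which peaks belong to the same sinusoid.

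## VI. Conclusion

In this paper, we have studied the MD-CRT with unrestricted remainder errors, for moduli whose nontrivial invariant factors are $s$ copies of a prime, with distinct primes of polynomial size. When the constants $s$ and $D/s$ are large, almost all such moduli admit polynomial-time list reconstruction up to capacity. A common left divisor adds tolerance to bounded errors in the agreeing remainders. For these Smith normal forms, non-diagonal moduli are necessary.

The results are asymptotic in $L$. The constants in the running time are very large, and we do not claim that the algorithms are practical. Reaching capacity in a small dimension such as $D=2$ is not settled here. Neither is the question of whether a large minimum distance of the code alone, without a certificate, permits efficient decoding.

## Appendix

### A. Proof of Lemma 1

By Proposition 2 and Burnside's theorem, the matrices $\pi(\mathbf G)$ span all complex $n\times n$ matrices. By Zariski density, finitely many nonsingular integer matrices $\mathbf G$ suffice. Modulo every large prime, they remain nonsingular and their images still span. So $GL_D(K)$ has no invariant subspace other than $0$ and $K^n$, where $K=\overline{\mathbb F}_p$.

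For $t\ge1$, let $\mathrm{pr}_t$ be the projection onto the coordinates with $a_\alpha\ge t$. For a subspace $U\subseteq K^n$, put
$$f(U)=\sum_{t\ge1}\dim\mathrm{pr}_t(U).$$
Each term is submodular, so $f(U+U')+f(U\cap U')\le f(U)+f(U')$.

Let $f^*(U)$ be the maximum of $f(\pi(\mathbf G)U)$ over $GL_D(K)$. It is attained on a nonempty Zariski open set, and finitely many such sets intersect. Thus $\psi(U)=f^*(U)-\bar a\dim U$ is submodular. It is also invariant under $GL_D(K)$.

By submodularity, the sum of two minimizers of $\psi$ is a minimizer. So there is a unique largest minimizer. It is invariant, and hence equals $0$ or $K^n$. Since $\psi(0)=\psi(K^n)=0$, we obtain $\psi\ge0$.

Extend $W$ to $K$, and take $\mathbf G_0$ with $f(\pi(\mathbf G_0)W)\ge\bar ad$. Scan the coordinates in decreasing order of $a_\alpha$. Keep each one that is linearly independent, on $\pi(\mathbf G_0)W$, of those already kept. The resulting set $S$ has $d$ elements, and $\sum_{\alpha\in S}a_\alpha=f(\pi(\mathbf G_0)W)$.

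The determinant of the projection of $\pi(\mathbf G)W$ onto $S$ is a polynomial in $\mathbf G$ over $\mathbb F_p$ of degree at most $wkn$. It is nonzero at $\mathbf G_0$. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $wkn/p$ of the matrices over $\mathbb F_p$. More than a quarter of these matrices are invertible, and the lemma follows. ∎

### B. Proof of Lemma 2

Let $\langle\cdot\rangle$ be the trace on $\mathcal P_{w,k}\otimes\mathbb C$ divided by $n$. The trace of a product defines an invariant bilinear form on $\mathfrak{gl}_D$. Hence there are constants $\chi_1,\chi_2$ with
$$\langle E_{ab}E_{a'b'}\rangle=\chi_1\delta_{ab'}\delta_{ba'}+\chi_2\delta_{ab}\delta_{a'b'}.$$
Both are nonnegative, since $2\chi_1=\langle(E_{11}-E_{22})^2\rangle$ and $\chi_2=\langle E_{11}E_{22}\rangle$.

By Proposition 2, $\sum_aE_{aa}$ has the single eigenvalue $wk$, and $\sum_{a,b\le D}E_{ab}E_{ba}$ has the single eigenvalue $wk(k+D-w)$. Therefore
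$$\chi_1D+\chi_2D^2=w^2k^2,\qquad \chi_1D^2+\chi_2D=wk(k+D-w).$$
With $k=Ds$, this gives $\chi_2\le w^2s^2$ and $\chi_1\le ws(s+1)$.

Let $\alpha$ be uniform. The sequence $\lambda_j=\lambda_j(\alpha)$, padded with zeros to length $s$, is nonincreasing. So $\sum_j\lambda_j(s+1-2j)\ge0$, and Proposition 2 yields
$$\mathbb E\sum_j\lambda_j^2\le\Big\langle\sum_{a,b\le s}E_{ab}E_{ba}\Big\rangle=\chi_1s^2+\chi_2s\le w\nu^2\Big(1+\frac{w+1}s\Big).$$
By symmetry, $\mathbb E\sum_j\lambda_j=\sum_{a\le s}\langle E_{aa}\rangle=wks/D=w\nu$. Thus
$$\mathbb E\sum_{j\le w}(\lambda_j-\nu)^2\le w\nu^2(w+1)/s.$$
Since $a_\alpha\le\sum_{j\le w}|\lambda_j-\nu|$, the Cauchy–Schwarz inequality completes the proof. ∎

### C. Proof of Lemma 3

Compute the prime ideals of the $\mathbb Q$-irreducible components of $Z$. For each component $V$, the polynomials of degree at most one in its ideal define its affine hull. If the hull has dimension at most $u'$, output it.

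Otherwise, $V$ is reducible over $\mathbb C$, since an irreducible $V$ would lie in one of the given subspaces. The Galois group permutes its complex components transitively. A rational point of $V$ thus lies on all of them, and is a singular point. Repeat the procedure on the singular locus of $V$, which has smaller dimension.

The number of variables and the degrees are bounded. The decomposition therefore uses a bounded number of arithmetic operations and of factorizations of polynomials of bounded degree, and it returns boundedly many ideals with generators of bounded degree [28], [29]. Factorization over $\mathbb Q$ takes polynomial time [22]. There are at most $u+1$ levels, so the total time is polynomial and the output has $O(1)$ subspaces. ∎

### D. Proof of Lemma 4

We first show that $F\in\mathcal J^{\otimes T}$. Within the rational polynomials of degree at most $g$, let $\mathcal K_0$ be the lattice of integer polynomials, and let
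$$\mathcal K_{i,\mathbf b}=\{Q:Q(\mathbf b+\mathbf\Gamma_i\mathbf y)\in p_i^\mu\mathbb Z[\mathbf y]\}.$$
Then $\mathcal J$ is the intersection of $\mathcal K_0$ and all the $\mathcal K_{i,\mathbf b}$.

Membership in a lattice can be checked after localizing at each prime $p$. If $p\ne p_i$, then $\mathcal K_{i,\mathbf b}$ and $\mathcal K_0$ have the same localization, because $|\det\mathbf\Gamma_i|$ is a power of $p_i$. So at $p=p_i$ only the conditions with index $i$ remain, and at the other primes only integrality remains.

Tensor products of lattices commute with finite intersections. At $p_i$, it is therefore enough to check that $F$ belongs to every tensor product with factors $\mathcal K_{i,\mathbf b_t}$ for $t\in S$ and $\mathcal K_0$ for $t\notin S$. This is the definition of admissibility. Hence
$$F=\sum_{j_1,\dots,j_T}c_{j_1\cdots j_T}\,Q_{j_1}(\mathbf z_1)\cdots Q_{j_T}(\mathbf z_T),\qquad c_{j_1\cdots j_T}\in\mathbb Z.\tag{13}$$

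Let $j_0$ be the largest index with $\|Q_{j_0}^*\|_X<4^{-n}Y^\mu$, or $0$ if there is none. By Proposition 1, all the $Q_j$ with $j\le j_0$ are kept by Algorithm 1, so they vanish on $Z$.

Suppose that some nonzero coefficient in (13) has all its indices greater than $j_0$. Choose such a tuple $(j_1,\dots,j_T)$ that is maximal in the componentwise order. Since $Q_{j'}$ is orthogonal to $Q_j^*$ for $j'<j$, the inner product of $F$ with $Q_{j_1}^*\otimes\dots\otimes Q_{j_T}^*$ equals $c_{j_1\cdots j_T}\prod_t\|Q_{j_t}^*\|_X^2$. Consequently,
$$\|F\|_X\ge\prod_t\|Q_{j_t}^*\|_X\ge(4^{-n}Y^\mu)^T,$$
contrary to the hypothesis. So every nonzero term of (13) has a factor that vanishes on $Z$. ∎
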